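# Gibbs sampling without the space-filling condition: Mixing times in large samples

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The ECM algorithm maximizes over a parameter while holding several functions of it fixed in turn, and its convergence theory requires these functions to be space filling. Replacing the maximizations by conditional draws gives a Gibbs sampler, which can converge even when this condition fails. We determine the cost of the failure. Suppose that the parameter has fixed dimension, that the posterior from $n$ observations is asymptotically normal in density and in moments, and that the missing information is of order at most $n$. We show that the mixing time from a warm start stays bounded if and only if the functions are space filling at the limiting parameter value. If that value lies in the open dense set of regular points, and $k$ rounds of Lie bracketing are needed to fill the space, then the mixing time is of exact order $n^k$. The exponent can be exponentially smaller than the one suggested by Hörmander's condition. Between consecutive lower powers of $n$, the sampler rests at a false equilibrium, which we identify. On compact parameter spaces, under further global assumptions, the $L^2$ relaxation time is also of order $n^k$.

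*Some key words:* Data augmentation; Derived flag; ECM algorithm; False convergence; Gibbs sampler; Lie bracket; Missing data; Mixing time; Orthogonal matrix.

## 1. INTRODUCTION

The ECM algorithm (Meng & Rubin, 1993) is specified by a set $G=\{g_1,\ldots,g_S\}$ of functions of a $d$-dimensional parameter $\theta$. After an E-step, the $s$th conditional maximization step improves $\theta$ with $g_s(\theta)$ held fixed. The functions need not come from a partition of $\theta$. What matters is that they be space filling, that is, that the directions left free by the $S$ steps together span $R^d$. Otherwise the algorithm can stop at a point that is not stationary.

The same set $G$ specifies a Gibbs sampler. The E-step becomes an imputation of the missing data, as in Tanner & Wong (1987), and the $s$th maximization becomes a draw from the complete-data posterior given $g_s(\theta)$. Meng & Rubin (1993, § 5) point to the kinship between the two methods, and it has since guided the design of both (Sahu & Roberts, 1999; van Dyk & Meng, 2010). It is therefore natural to ask what becomes of the space-filling condition in simulation. The condition is not needed for irreducibility, because a succession of draws along curved constraint sets can reach a direction that no single draw can. Valid samplers that violate it are in use, notably for orthogonal matrices (Hoff, 2009). The question is how they perform.

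Existing large-sample theory concerns partitions of a Euclidean parameter, which are always space filling. Kamatani (2014) established local consistency of standard Gibbs samplers. Ascolani & Zanella (2024) proved that their mixing times from warm starts stay bounded, assuming only that the standardized posterior converges to a normal distribution in total variation. Nonasymptotic bounds for coordinate updates are given by Ascolani, Lavenant & Zanella (2024) under log-concavity, and by Goyal, Deligiannidis & Kantas (2025) under isoperimetry. Johndrow et al. (2019) showed that data augmentation can deteriorate with $n$ when the data become increasingly imbalanced. The deterioration studied here occurs in regular models, even with no missing data.

The answer is easy to describe. Let $D_0$ be the span of the free directions, and define

$$D_{j+1}=D_j+[D_j,D_j], \tag{1·1}$$

where $[X,Y]$ is the Lie bracket of two vector fields. Let $k$ be the first index for which $D_k=R^d$, so that space filling means $k=0$. Under the large-sample conditions of § 3, and provided the dimensions of the $D_j$ are constant near the limiting parameter value, the number of iterations needed from a warm start is of exact order $n^k$.

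To see why, put $h=n^{-1/2}$, the scale of both the posterior and a single draw. Moves of size $h$ along $X$, $Y$, $-X$ and $-Y$ leave a net displacement of about $h^2[X,Y]$. Such displacements have random signs, so about $n$ of them are needed to cross the posterior. Once new directions have been explored in this way, they can themselves play the roles of $X$ and $Y$. Each round of (1·1) thus costs a factor $n$.

The sequence (1·1) is the derived flag of differential geometry, e.g. Bryant et al. (1991). It differs from the sequence in Hörmander's (1967) condition, where one member of every bracket is taken from $D_0$. That condition governs hypoelliptic random walks (Lebeau & Michel, 2015). If it requires brackets of $r$ fields, then a bounded number of moves of size $h$ advances only $h^r$ in the hardest direction (Nagel, Stein & Wainger, 1985), which suggests a mixing time of $n^{r-1}$. This guess is wrong in general. We have $\log_2r\leqslant k\leqslant r-1$, and both extremes occur.

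Section 2 gives three examples, and § 3 the definitions and assumptions. Section 4 establishes the order of the mixing time, the behaviour of shorter runs, and a bound on the $L^2$ rate for compact parameter spaces. Section 5 discusses other updating schemes and the limits of the results.

## 2. MOTIVATING EXAMPLES

Space filling fails readily when a constraint ties blocks of parameters together. Suppose that $S$ blocks are subject to $c$ equations whose Jacobian has rank $c$ in each block. Updating one block at a time then leaves out $(S-1)c$ dimensions. The first example also arises from constraints between blocks. The second shows the difference between (1·1) and Hörmander's condition, and the third shows that two steps suffice to produce any exponent.

We write $[X,Y]=(\nabla Y)X-(\nabla X)Y$. For smooth functions $a$ and $b$,

$$[aX,bY]=ab[X,Y]+a(Xb)Y-b(Ya)X,$$

so the spaces $D_j$ can be computed from any local bases of the free directions.

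*Example* 1: *Regression with an orthonormal coefficient matrix and incomplete data.* Suppose that

$$Y_i\sim N(\theta x_i,I_p)\quad(i=1,\ldots,n) \tag{2·1}$$

independently, where $\theta$ is $p\times q$ with $\theta^{\rm T}\theta=I_q$ and $2\leqslant q<p$. The $x_i$ are bounded, $n^{-1}\sum x_ix_i^{\rm T}\to I_q$, and the prior density is smooth and positive. Each component of each $Y_i$ is observed independently with probability $\kappa>0$.

Given the complete data and the other columns, a column of $\theta$ has a von Mises–Fisher distribution under a uniform prior. This leads to the column-by-column sampler of Hoff (2009), in which $g_s(\theta)$ consists of all columns except the $s$th.

A column can move only orthogonally to all the columns, so $D_0(\theta)=\{A:\theta^{\rm T}A=0\}$. The rotations within the column space are absent, and $G$ is nowhere space filling. At a given point, let $w$ be a unit vector orthogonal to the columns, and let $e_a$ denote the $a$th coordinate vector. The fields $(I-\theta\theta^{\rm T})we_a^{\rm T}$ and $(I-\theta\theta^{\rm T})we_b^{\rm T}$ have bracket $\theta(e_be_a^{\rm T}-e_ae_b^{\rm T})$ at that point. These brackets supply all the absent directions. Hence $k=1$, and the mixing time is of order $n$.

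*Example* 2: *Plane rotations along a graph.* Take $q=p\geqslant3$ in (2·1), with $\theta$ a rotation matrix. One column is now determined by the others, so columns are updated in pairs. Choose a connected graph on $\{1,\ldots,p\}$ and, for each edge, draw the two corresponding columns given the rest.

Let $X_{ab}=\theta(e_ae_b^{\rm T}-e_be_a^{\rm T})$. For distinct $a,b,c$ we have $[X_{ab},X_{bc}]=\pm X_{ac}$, while fields with disjoint indices commute. By induction, $D_j$ is spanned by the $X_{ab}$ for which $a$ and $b$ are within graph distance $2^j$. If the graph has diameter $r$, the mixing time is therefore of order

$$n^{\lceil\log_2r\rceil}. \tag{2·2}$$

Hörmander's condition here requires brackets of $r$ fields. With $p=9$, using all pairs gives a bounded mixing time, and pairing one column with each of the others gives order $n$. Using adjacent pairs gives order $n^3$, rather than $n^7$.

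*Example* 3: *A polynomial with a moving origin.* Let $\theta=(\tau,\beta)$, where $\tau$ is a scalar and $\beta$ is a polynomial of degree at most $k$. The first step draws $\tau$ given $\beta$. The second draws the leading coefficient given $\tau$ and the other Taylor coefficients at $\tau$, so that

$$g_1(\theta)=\beta,\qquad g_2(\theta)=\{\tau,\beta(\tau),\beta'(\tau),\ldots,\beta^{(k-1)}(\tau)\}.$$

Let $X=\partial/\partial\tau$, and let $Y_i$ be the field that moves $\beta(x)$ in the direction $(x-\tau)^i$. The free directions are $X$ and $Y_k$. Since $[X,Y_i]=-iY_{i-1}$ and the $Y_i$ commute, each round of (1·1) adds one dimension. For any posterior satisfying the conditions of § 3, the mixing time is of order $n^k=n^{d-2}$.

## 3. FORMAL DEFINITION OF THE SAMPLER AND ITS DERIVED LENGTH

Let $\Theta$ be an open subset of $R^d$ or a smooth $d$-dimensional manifold. Each $g_s$ is an infinitely differentiable map into a Euclidean space or a manifold, with surjective derivative. Neither $\Theta$ nor $G$ depends on $n$.

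Let $\pi_n(\theta)$ be the observed-data posterior density. Let $p_n(y\mid\theta)$ be the density of the missing data $y$ given $\theta$ and the observed data, with respect to a $\sigma$-finite measure on a standard Borel space. We fix the sequence of observed data throughout.

*Definition* 1. An I-step draws $y$ from $p_n(y\mid\theta)$. The $s$th conditional draw, or CD-step, draws $\theta$ given $g_s(\theta)$ and $y$ under the joint density $\pi_n(\theta)p_n(y\mid\theta)$. An iteration of the sampler is a fixed list of $m$ such steps that begins with an I-step and includes every CD-step.

This covers the analogues of both ECM and multi-cycle ECM. The values $\theta^{(t)}$ at the ends of successive iterations form a Markov chain with stationary density $\pi_n$.

Fix $M>1$ and $0<\varepsilon<1-1/M$. An initial distribution is a warm start if its density is at most $M\pi_n$. The mixing time $T_n$ is the least $t$ such that, for every warm start, the distribution of $\theta^{(t)}$ is within $\varepsilon$ of $\pi_n$ in total variation.

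*Definition* 2. Let $\mathcal X_0$ be the set of smooth vector fields whose flows preserve at least one $g_s$, and let

$$\mathcal X_{j+1}=\mathcal X_j\cup\{[X,Y]:X,Y\in\mathcal X_j\},\qquad D_j(\theta)={\rm span}\{X(\theta):X\in\mathcal X_j\}.$$

The derived length $k(\theta)$ is the least $j$ with $\dim D_j(\theta)=d$, and is infinite if there is no such $j$. A point is regular if the dimensions of $D_0,\ldots,D_d$ are constant near it.

The equality $k(\theta)=0$ is the space-filling condition in the form (3·6) of Meng & Rubin (1993). The dimensions are lower semicontinuous and integer valued, so the regular points form an open dense set. Near a regular point the sequence $D_j$ stops growing by $j=d$, so all its members have constant dimension there. Every point is regular in Examples 1–3.

Our assumptions concern a point $\theta^*$ and centring values $\theta_n\to\theta^*$, typically the true parameter and the posterior modes. Fix a bounded coordinate neighbourhood $\mathcal O$ of $\theta^*$. On $\mathcal O$ put

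$$h=n^{-1/2},\qquad u=(\theta-\theta_n)/h,\qquad \rho(\theta)=|\theta-\theta_n|,$$

and outside $\mathcal O$ put $u=0$ and $\rho=1$. Let $B_R=\{\theta\in\mathcal O:|u|\leqslant R\}$.

*Condition* 1. The function $h^d\pi_n(\theta_n+hu)$ converges, uniformly on bounded sets, to the density of $\gamma=N(0,J^{-1})$, where $J$ is positive definite.

*Condition* 2. For every positive integer $i$, $\int\rho^i\pi_n\,d\theta=O(h^i)$.

*Condition* 3. For every $R$, the overlap

$$\omega_n(\theta,\theta')=\int\min\{p_n(y\mid\theta),p_n(y\mid\theta')\}\,dy$$

is bounded away from zero, uniformly over $\theta,\theta'\in B_R$ and large $n$.

Conditions 1 and 2 hold in the usual setting of Laplace's method. Suppose that $\pi_n\propto\exp(-nV_n)$, and that $V_n\to V$ with two derivatives near a nondegenerate local minimum $\theta^*$ of $V$. Suppose also that the posterior mass outside each neighbourhood of $\theta^*$ decreases faster than any power of $n$. Take $\theta_n$ to be the local minimizer of $V_n$. Then $n\{V_n(\theta)-V_n(\theta_n)\}$ tends to $u^{\rm T}Ju/2$ uniformly for bounded $u$, and is at least a positive multiple of $|u|^2$ near $\theta^*$. Both conditions follow by dominated convergence.

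Condition 3 is trivial without missing data. In general $\omega_n\geqslant\frac12\exp(-K)$, where $K$ is the Kullback–Leibler divergence between the two densities (Tsybakov, 2009, Lemma 2.6). It therefore suffices that $K=O(n|\theta-\theta'|^2)$, which says that the missing information per observation is bounded.

## 4. MAIN CONVERGENCE PROPERTIES OF THE SAMPLER

Throughout, $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line. Inequalities involving $n$ are asserted for all sufficiently large $n$.

THEOREM 1. *Suppose that Conditions* 1–3 *hold, and let $k=k(\theta^*)$.*

(a) *If $k$ is finite, then $T_n\leqslant Cn^k$.*

(b) *If $\theta^*$ is regular, then $T_n\geqslant c_jn^j$, with $c_j>0$, for every integer $j$ with $0\leqslant j\leqslant k$.*

*In particular, at a regular point of finite derived length, $cn^k\leqslant T_n\leqslant Cn^k$.*

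The proof uses four lemmas. The first removes the dependence on the order of the steps. Norms and inner products refer to the joint posterior of $(\theta,y)$. As in Amit (1991), each step acts as an orthogonal projection: the I-step as $P_0=E(\cdot\mid\theta)$, and the $s$th CD-step as $P_s=E\{\cdot\mid g_s(\theta),y\}$. Let $P$ be the transition operator of the chain $\theta^{(t)}$. For a function $f$ of $\theta$, define

$$\mathcal E(f)=\sum_{s=1}^S\|f-P_sf\|^2,\qquad\Delta(f)=\|f\|^2-\|Pf\|^2 .$$

Estimates of the following kind are familiar for products of projections, e.g. Badea, Grivaux & Müller (2012).

LEMMA 1. *For square-integrable functions $f$ and $v$ of $\theta$,*

$$\mathcal E(f)\leqslant Sm\,\Delta(f), \tag{4·1}$$

$$|\langle v,f-P^tf\rangle|\leqslant\{mt\,\mathcal E(v)\}^{1/2}\|f\|. \tag{4·2}$$

*Proof.* Write $Pf=Q_m\cdots Q_1f$, where the $Q_i$ are the projections of one iteration in reverse order. Put $f_0=f$ and $f_i=Q_if_{i-1}$, so that $\Delta(f)=\sum\|f_{i-1}-f_i\|^2$. If $Q_i=P_s$, then $f_i$ lies in the range of $P_s$, and hence $\|f-P_sf\|^2\leqslant\|f-f_i\|^2\leqslant m\Delta(f)$. This gives (4·1).

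Next, $\langle v,f_{i-1}-f_i\rangle=\langle v-Q_iv,f_{i-1}-f_i\rangle$, and $\|v-Q_iv\|^2\leqslant\mathcal E(v)$ because $P_0v=v$. Thus $|\langle v,f-Pf\rangle|\leqslant\{m\mathcal E(v)\Delta(f)\}^{1/2}$. Apply this to $f,Pf,\ldots,P^{t-1}f$ and add. Since $\sum_i\Delta(P^if)\leqslant\|f\|^2$, the Cauchy–Schwarz inequality gives (4·2). □

The lower bound requires functions that every step leaves almost unchanged. We obtain them by correcting a linear function once for each level of the derived flag.

LEMMA 2. *Suppose that Conditions* 1 *and* 2 *hold and that $\theta^*$ is regular. Let $j\geqslant1$, let $\ell$ be a matrix that annihilates $D_{j-1}(\theta^*)$, and let $H$ be bounded and Lipschitz. There are functions $w_n$ on $\Theta$, with values in the range of $H$, such that $\|w_n-H(\ell u)\|\to0$ and*

$$E\{w_n(\theta)-w_n(\theta')\}^2\leqslant Cn^{-j} \tag{4·3}$$

*whenever $\theta$ and $\theta'$ each have distribution $\pi_n$ and almost surely agree in at least one $g_s$. In particular, $\mathcal E(w_n)\leqslant Cn^{-j}$.*

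*Proof.* Since $D_{j-1}$ has constant dimension, there are matrices $\ell_n\to\ell$ that annihilate $D_{j-1}(\theta_n)$. For $i=1,\ldots,j$ we construct a vector polynomial $\psi$ in $\theta-\theta_n$, of degree at most $i$, such that near $\theta^*$

$$X\psi=O(\rho^i),\quad\text{for every }X\in\mathcal X_{j-i}. \tag{4·4}$$

It will have no constant term, linear part $\ell_n$, and coefficients bounded in $n$. The bound in (4·4) is then uniform in $n$ for each $X$. For $i=1$, take $\psi=\ell_n(\theta-\theta_n)$.

Suppose that (4·4) holds for some $i<j$. Choose $X_1,\ldots,X_e\in\mathcal X_{j-i-1}$ forming a basis of $D_{j-i-1}$ near $\theta^*$. Take linear coordinates $(x,z)$ centred at $\theta_n$ in which $X_a(\theta_n)=\partial_a=\partial/\partial x_a$ for $a=1,\ldots,e$. The change of coordinates and its inverse can be taken bounded in $n$.

Since $X_a\in\mathcal X_{j-i}$, we have $X_a\psi=p_a+O(\rho^{i+1})$, where $p_a$ is a homogeneous polynomial of degree $i$ with bounded coefficients. Consequently

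$$[X_a,X_b]\psi=\partial_ap_b-\partial_bp_a+O(\rho^i).$$

The bracket also belongs to $\mathcal X_{j-i}$, so the left-hand side is $O(\rho^i)$. The polynomial $\partial_ap_b-\partial_bp_a$ is homogeneous of degree $i-1$, and must therefore vanish. It follows that

$$q(x,z)=\int_0^1\sum_ax_a\,p_a(tx,z)\,dt$$

is homogeneous of degree $i+1$ and satisfies $\partial_aq=p_a$. Hence $X_a(\psi-q)=O(\rho^{i+1})$. Every member of $\mathcal X_{j-i-1}$ is locally a smooth combination of the $X_a$, so $\psi-q$ satisfies (4·4) with $i+1$ in place of $i$.

We finish with $X\psi=O(\rho^j)$ for every $X\in\mathcal X_0$. Near $\theta^*$ there are smooth coordinates in which $g_s$ is a coordinate projection. If $g_s(\theta)=g_s(\theta')$, the segment joining the two points in these coordinates keeps $g_s$ fixed. Its length and its greatest distance from $\theta_n$ are both at most $C\{\rho(\theta)+\rho(\theta')\}$. Thus, on a fixed neighbourhood $\mathcal O'$ of $\theta^*$,

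$$|\psi(\theta)-\psi(\theta')|\leqslant C\{\rho(\theta)+\rho(\theta')\}^{j+1}. \tag{4·5}$$

Put $w_n=H(\psi/h)$ on $\mathcal O'$ and $w_n=H(0)$ elsewhere. By (4·5) and Condition 2, the left-hand side of (4·3) is at most

$$Ch^{-2}h^{2j+2}+C\pi_n(\Theta\setminus\mathcal O')=O(h^{2j}).$$

Also $\psi/h\to\ell u$ uniformly for bounded $u$, so $\|w_n-H(\ell u)\|\to0$. Finally, $\|w_n-P_sw_n\|^2$ is half the left-hand side of (4·3) when $\theta$ and $\theta'$ are independent draws given $g_s$ and $y$. □

For the upper bound we construct paths that stay within the scale of the posterior. A field $Z\in\mathcal X_j$ is a bracket expression, of nesting depth at most $j$, in fields from $\mathcal X_0$, which we call its leaves. Its constituents are its subexpressions other than $Z$ itself.

A word is a finite sequence of flow maps $\exp(\pm hX)$ of leaves. Its initial segments $\Psi_0={\rm id},\Psi_1,\ldots,\Psi_N=\Phi$ are the compositions of its first $0,1,\ldots,N$ members. In the next lemma, $O(h^a)$ means that the remainder and each of its derivatives are bounded by constants times $h^a$.

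LEMMA 3. *Let $Z$ be a bracket expression of depth at most $j$ in smooth compactly supported fields on a Euclidean space. For small $h$ there is a word of length $N\leqslant Ch^{-j}$ such that*

$$\Phi={\rm id}+hZ+O(h^2), \tag{4·6}$$

*and, uniformly in $i$,*

$$\Psi_i={\rm id}+h\Big(a_iZ+\sum_Yb_{iY}Y\Big)+O(h^2), \tag{4·7}$$

*where the sum is over the constituents of $Z$, and $a_i$ and $b_{iY}$ are numbers with $0\leqslant a_i\leqslant1$ and $|b_{iY}|\leqslant C$.*

*Proof.* For a leaf, take the single map $\exp(hZ)$. Otherwise let $Z=[X,Y]$, and by induction let $\phi={\rm id}+\alpha$ and $\chi={\rm id}+\beta$ be the words for $X$ and $Y$. Taylor's formula gives

$$\chi\circ\phi={\rm id}+\alpha+\beta+(\nabla\beta)\alpha+O(h^3),\qquad\phi^{-1}={\rm id}-\alpha+O(h^2),$$

and likewise with $\phi$ and $\chi$ interchanged. Hence $\chi\circ\phi-\phi\circ\chi=h^2Z+O(h^3)$. Since $(\phi\circ\chi)^{-1}={\rm id}+O(h)$, the commutator satisfies

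$$\sigma=\chi^{-1}\circ\phi^{-1}\circ\chi\circ\phi={\rm id}+\delta,\qquad\delta=h^2Z+O(h^3).$$

For $l\leqslant1/h$, the first derivative of $\sigma^l$ is bounded by $(1+Ch^2)^l\leqslant C$. Each higher derivative is also bounded, by induction on its order, because the chain rule gives a recursion $A_{l+1}\leqslant(1+Ch^2)A_l+Ch^2$ for its supremum norm. The identity

$$\sigma^l={\rm id}+\sum_{i<l}\delta\circ\sigma^i$$

now shows that $\sigma^l={\rm id}+O(h)$. Therefore $\delta\circ\sigma^i=\delta+O(h^3)$, and the same identity gives $\sigma^l={\rm id}+lh^2Z+O(h^2)$.

Take $\Phi=\sigma^{\lfloor1/h\rfloor}$. The inverse of a word is a word of the same length, so $\Phi$ has length at most $Ch^{-j}$, and it satisfies (4·6).

An initial segment of $\phi^{-1}$ has the form $\Psi\circ\phi^{-1}$, with $\Psi$ an initial segment of $\phi$, and similarly for $\chi^{-1}$. Thus each initial segment of $\Phi$ consists of some $\sigma^l$ followed by at most five maps. Each of these is $\phi^{-1}$, $\chi^{-1}$, or an initial segment of $\phi$ or $\chi$. First-order terms add under composition, which gives (4·7) with $a_i=lh$. □

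The next lemma converts a word into an inequality, following the path comparison method of Diaconis & Saloff-Coste (1993).

LEMMA 4. *Consider a word of length $N$ on $\Theta$, each of whose maps preserves some $g_s$ and whose initial segments have Jacobians at least $\frac12$. Suppose that, for some $\eta>0$, all $\theta$ in a set $\mathcal A$, and all $i$,*

$$\pi_n(\Psi_i\theta)\geqslant\eta\,\pi_n(\theta),\qquad\omega_n(\Psi_{i-1}\theta,\Psi_i\theta)\geqslant\eta. \tag{4·8}$$

*Then*

$$\int_{\mathcal A}\{f(\Phi\theta)-f(\theta)\}^2\pi_n(\theta)\,d\theta\leqslant8\eta^{-2}N^2\mathcal E(f).$$

*Proof.* Let the $i$th map preserve $g_s$, and put $a=\Psi_{i-1}\theta$, $b=\Psi_i\theta$ and $r=f-P_sf$. Since $P_sf$ is a function of $g_s$ and $y$, we have $f(b)-f(a)=r(b,y)-r(a,y)$ for every $y$. Let

$$e(a)=\pi_n(a)\int r(a,y)^2p_n(y\mid a)\,dy,$$

whose integral is at most $\mathcal E(f)$. By (4·8),

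$$\eta^2\pi_n(\theta)\{f(b)-f(a)\}^2\leqslant\int\{r(b,y)-r(a,y)\}^2\min\{\pi_n(a)p_n(y\mid a),\pi_n(b)p_n(y\mid b)\}\,dy\leqslant2e(a)+2e(b).$$

After a change of variables, the integral of the right-hand side over $\mathcal A$ is at most $8\mathcal E(f)$. Now write $f(\Phi\theta)-f(\theta)$ as a sum of $N$ increments and apply the Cauchy–Schwarz inequality. □

When working near $\theta^*$, we multiply the leaves by a smooth function that has compact support in $\mathcal O$ and equals one near $\theta^*$. They remain in $\mathcal X_0$, and their brackets near $\theta^*$ are unchanged. The initial segments in Lemma 3 have Jacobians $1+O(h)$ and map $B_R$ into some $B_{R'}$. Conditions 1 and 3 therefore give (4·8) for $\mathcal A=B_R$, with $\eta$ independent of $n$.

*Proof of Theorem* 1. (a) Fix $R$, and choose $Z_1,\ldots,Z_d\in\mathcal X_k$ linearly independent at $\theta^*$. Choose $L$ so that the linear map $\xi\mapsto\sum\xi_aZ_a(\theta^*)$ carries the ball $|\xi|\leqslant L$ onto a set containing the ball of radius $2R+1$.

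We apply Lemma 3 in the space of $(\theta,\xi)$, to fields that move only $\theta$. Multiply one leaf of $Z_a$ by $\xi_a$, and every leaf by a smooth compactly supported function of $\xi$ that equals one for $|\xi|\leqslant L+1$. Concatenate the $d$ resulting words. For each $|\xi|\leqslant L$, this gives a word $\Phi_\xi$ on $\Theta$ of length at most $Ch^{-k}$. Its initial segments are ${\rm id}+O(h)$, and

$$\Phi_\xi(\theta)=\theta+h\sum_a\xi_aZ_a(\theta)+O(h^2),$$

where the remainder bound includes derivatives in $\xi$.

Uniformly in $\theta\in B_R$, the map $\xi\mapsto\{\Phi_\xi(\theta)-\theta\}/h$ thus converges, with its first derivative, to the linear map above. For large $n$ it is one-to-one, has bounded Jacobian, and covers the ball of radius $2R$. Since $\pi_n\leqslant Ch^{-d}$ on $B_R$,

$$\int_{B_R}\{f(\theta')-f(\theta)\}^2\pi_n(\theta')\,d\theta'\leqslant C\int_{|\xi|\leqslant L}\{f(\Phi_\xi\theta)-f(\theta)\}^2d\xi .$$

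Integrating over $\theta\in B_R$ and using Lemma 4, we obtain

$$\int_{B_R}\int_{B_R}\{f(\theta')-f(\theta)\}^2\pi_n(\theta)\pi_n(\theta')\,d\theta\,d\theta'\leqslant C_R\,n^k\mathcal E(f). \tag{4·9}$$

We use (4·9) as a weak Poincaré inequality; compare Andrieu et al. (2022). Let $0\leqslant f\leqslant1$. For some $i<t$ we have $\Delta(P^if)\leqslant1/t$, so (4·1) and (4·9) give

$${\rm var}(P^tf)\leqslant{\rm var}(P^if)\leqslant C_RSm\,n^k/t+\pi_n(\Theta\setminus B_R).$$

Choose $R$ so that the last term is eventually below $\varepsilon^2/(2M)$. Then choose $t$ of order $n^k$ so that the first term is also below this value. From any warm start, $Ef(\theta^{(t)})$ differs from the posterior mean of $f$ by at most $\{M\,{\rm var}(P^tf)\}^{1/2}\leqslant\varepsilon$. This proves (a).

(b) The case $j=0$ holds because $\varepsilon<1-1/M$ forces $T_n\geqslant1$. For $1\leqslant j\leqslant k$, choose a nonzero row vector $\ell$ that annihilates $D_{j-1}(\theta^*)$. By approximating the indicator of a half-line, choose a Lipschitz function $0\leqslant H\leqslant1$ and a number $\delta>0$ such that

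$$\alpha=\int H(\ell u)\,d\gamma>1/M,\qquad\alpha^{-1}\int H(\ell u)^2d\gamma-\alpha>\varepsilon+2\delta .$$

Let $w_n$ be given by Lemma 2, and let $\alpha_n$ be its posterior mean, so that $\alpha_n\to\alpha$. The density $w_n\pi_n/\alpha_n$ is a warm start. From this start, (4·2) gives

$$Ew_n(\theta^{(t)})-\alpha_n=\alpha_n^{-1}\langle w_n,P^tw_n\rangle-\alpha_n\geqslant\varepsilon+\delta-M\{mt\,\mathcal E(w_n)\}^{1/2}. \tag{4·10}$$

The left-hand side is at most $\varepsilon$ when $t=T_n$. Since $\mathcal E(w_n)\leqslant Cn^{-j}$, we conclude that $T_n\geqslant c_jn^j$. □

The role of the space-filling condition itself can be stated without assuming regularity.

COROLLARY 1. *Under Conditions* 1–3, *$T_n=O(1)$ if and only if $G$ is space filling at $\theta^*$. Otherwise*

$$T_n\geqslant c\,(n^{-1}+|\theta_n-\theta^*|^2)^{-1}.$$

*Proof.* Sufficiency is Theorem 1(a) with $k=0$. If $G$ is not space filling at $\theta^*$, let $\ell\neq0$ annihilate $D_0(\theta^*)$, and put $\psi=\ell(\theta-\theta_n)$. Then $X\psi=O(|\theta-\theta^*|)$ for $X\in\mathcal X_0$. With $\bar\rho=\rho(\theta)+\rho(\theta')$, the right-hand side of (4·5) is replaced by $C\bar\rho(\bar\rho+|\theta_n-\theta^*|)$. Defining $w_n$ as in Lemma 2 gives $\mathcal E(w_n)\leqslant C(n^{-1}+|\theta_n-\theta^*|^2)$, and (4·10) completes the proof. □

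We next describe runs shorter than the mixing time. Let the columns of $A_j$ be a basis of $D_j(\theta^*)$, and put

$$\Sigma_j=A_j(A_j^{\rm T}JA_j)^{-1}A_j^{\rm T}.$$

The conditional distribution of $\gamma$ on the affine space $u+D_j(\theta^*)$ is

$$N(u-\Sigma_jJu,\ \Sigma_j). \tag{4·11}$$

Write $\Pi_jF(u)$ for the expectation of $F$ under (4·11), and $u^{(t)}$ for the value of $u$ at $\theta^{(t)}$.

THEOREM 2. *Suppose that Conditions* 1–3 *hold and that $\theta^*$ is regular. Let $j\geqslant0$, and let $t_n/n^j\to\infty$ and $t_n/n^{j+1}\to0$. Then, for every bounded measurable $F$,*

$$E\{F(u^{(t_n)})\mid\theta^{(0)}\}-\Pi_jF(u^{(0)})\to0$$

*in mean square when $\theta^{(0)}\sim\pi_n$, and hence also under any warm start.*

*Proof.* It suffices to treat separately the cases $\Pi_jF=F$ and $\Pi_jF=0$.

In the first case $F(u)=H(\ell u)$, where $\ell$ has null space $D_j(\theta^*)$. The distribution of $u$ converges to $\gamma$ in total variation and $P$ is a contraction, so by approximation we may take $H$ to be Lipschitz. Lemma 2, with $j+1$ in place of $j$, gives $w_n$ with $\|w_n-F(u)\|\to0$ and $t_n\mathcal E(w_n)\to0$. By (4·2),

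$$\|w_n-P^{t_n}w_n\|^2\leqslant2\langle w_n,w_n-P^{t_n}w_n\rangle\to0,$$

as required.

In the second case, put $f=F(u)$ and suppose that $|F|\leqslant1$. We have $\sum_t\Delta(P^tf)\leqslant1$, whereas the sum of $1/t$ over $n^j\leqslant t\leqslant t_n$ tends to infinity. We can therefore choose $t$ in this range, depending on $n$, so that $t\Delta(P^tf)\to0$. Put $v_n=P^tf$. Lemma 1 gives $t\mathcal E(v_n)\to0$ and

$$\|P^{t_n}f\|^2\leqslant\|v_n\|^2=\langle v_n,f\rangle-\langle v_n,f-P^tf\rangle=\langle v_n,f\rangle+o(1). \tag{4·12}$$

Regard $v_n$ on $\mathcal O$ as a function of $u$, extended by zero to $R^d$. Since $|v_n|\leqslant1$, every subsequence has a further subsequence with a weak-star limit $v$ in $L^\infty(R^d)$.

Let $Z\in\mathcal X_j$, and let $\Phi$ be its word. In the coordinate $u$, this map converges on bounded sets to translation by $Z(\theta^*)$, and its Jacobian tends to one. Lemma 4 shows that, for every $R$,

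$$\int_{B_R}(v_n\circ\Phi-v_n)^2\pi_n\,d\theta\leqslant Cn^j\mathcal E(v_n)\to0 .$$

Integrating against continuous compactly supported functions of $u$, we find that $v\{u+Z(\theta^*)\}=v(u)$ almost everywhere. The set $\mathcal X_j$ is closed under scalar multiplication, so $v$ is invariant under all translations in $D_j(\theta^*)$. Thus $v=\Pi_jv$, and along the subsequence

$$\langle v_n,f\rangle\to\int vF\,d\gamma=\int v\,\Pi_jF\,d\gamma=0 .$$

The result follows from (4·12). □

Theorem 2 identifies a false equilibrium for each $j<k$. Together with the moment bounds of Condition 2, it shows that in a stationary run

$$\tfrac12E\{(u^{(t_n)}-u^{(0)})(u^{(t_n)}-u^{(0)})^{\rm T}\}\to\Sigma_j .$$

In a run of length $t_n$, all but a fraction of about $2\delta$ of the pairs of iterates are at least $\delta t_n$ apart, for any $\delta>0$. The expected sample covariance matrix of $u$ therefore tends to $\Sigma_j$, rather than to $J^{-1}$. Lengthening the run by any fixed factor leaves this wrong limit unchanged.

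So far, the only assumption away from $\theta^*$ has been that the posterior mass there is small. Under global assumptions the same exponent controls all square-integrable functions. Let $\tau_n$ be the least $t$ such that $\|P^tf\|\leqslant\frac12\|f\|$ for every $f$ with posterior mean zero.

THEOREM 3. *Let $\Theta$ be a compact manifold without boundary, and let $\pi_n\propto\exp(-nV_n)$, where $V_n\to V$ in $C^2(\Theta)$. Suppose that:*

(i) *$V$ has a stationary point $\theta^*$ with positive definite Hessian, and its Hessian has a negative eigenvalue at every other stationary point;*

(ii) *for every $R$, $\omega_n(\theta,\theta')$ is bounded away from zero, uniformly over large $n$ and all pairs within distance $Rh$;*

(iii) *$\theta^*$ is regular, and $k(\theta)\leqslant k(\theta^*)=k<\infty$ for every $\theta$.*

*Then $\|P^tf\|\leqslant\exp(-ct/n^k)\|f\|$ for every $f$ with posterior mean zero, and $cn^k\leqslant\tau_n\leqslant Cn^k$.*

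*Proof.* By (i), $\theta^*$ is the unique minimizer of $V$. Conditions 1–3 thus hold with $\theta_n$ the minimizer of $V_n$. The lower bound on $\tau_n$ is trivial for $k=0$. For $k\geqslant1$, take $w_n$ from the proof of Theorem 1(b) with $j=k$. Its variance has a positive limit, so the bound follows from (4·2) with $f=v=w_n-\alpha_n$.

By (4·1), the remaining assertions follow if we show that

$${\rm var}(f)\leqslant Cn^k\mathcal E(f). \tag{4·13}$$

Embed $\Theta$ in a Euclidean space, and take densities with respect to the induced volume. Extend $V_n$ and $V$ to a neighbourhood of $\Theta$ so that they are constant along normals. Extend the leaves to compactly supported fields, so that Lemma 3 applies. The first two derivatives of $U=nV_n$ are $O(n)$.

By (iii) and compactness, some finite family $\mathcal F\subset\mathcal X_k$ spans every tangent space. Enlarge it to contain the constituents of its members. The stationary points other than $\theta^*$ form a compact set. Hence there is a finite family $\mathcal W$ of linear combinations of members of $\mathcal F$ such that, at each point in a neighbourhood of this set, $W^{\rm T}(\nabla^2V)W<-1$ for some $W\in\mathcal W$. Put $N_0=2|\mathcal F|+2|\mathcal W|$ and $\lambda=\log(8N_0)$.

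We claim that there are $N_0$ words of length $O(h^{-k})$, and a constant $R$, such that each $\theta\notin B_R$ has one of these words satisfying

$$U(\Phi\theta)\leqslant U(\theta)-\lambda,\qquad U(\Psi_i\theta)\leqslant U(\theta)+C\quad\text{for all }i. \tag{4·14}$$

For $Z\in\mathcal F$, the words for $\pm Z$ satisfy

$$|U(\Phi\theta)-U(\theta)\mp hZU(\theta)|\leqslant C_0$$

by (4·6), where $ZU$ is the derivative of $U$ along $Z$. Put $K=\lambda+C_0$.

Suppose first that $|hZU(\theta)|\geqslant K$ for some $Z\in\mathcal F$. Choose such a $Z$ none of whose constituents has this property, and choose the sign that decreases $U$. The first inequality in (4·14) is immediate. In (4·7), the term in $Z$ makes a nonpositive contribution to the change in $U$, and every other term makes a bounded contribution. This gives the second inequality.

Suppose instead that $|hZU(\theta)|<K$ for all $Z\in\mathcal F$. Then $|\nabla V_n(\theta)|\leqslant Ch$, so for large $n$ the point $\theta$ is close to a stationary point of $V$. Near $\theta^*$, uniform convexity of $V_n$ places $\theta$ in $B_R$, for a fixed $R$.

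Near the other stationary points, choose $W\in\mathcal W$ as above and put $L^2=2\lambda+2$. Concatenating words from Lemma 3 gives a word ${\rm id}\pm hLW+O(h^2)$ whose initial segments are ${\rm id}+O(h)$. Choose the sign for which $\pm WU(\theta)\leqslant0$. Since $|\nabla U(\theta)|=O(1/h)$, Taylor's formula gives

$$U(\Phi\theta)-U(\theta)\leqslant-\tfrac12L^2+o(1),\qquad U(\Psi_i\theta)-U(\theta)=O(1),$$

uniformly in such $\theta$. This proves the claim.

Divide $\Theta\setminus B_R$ into $N_0$ sets according to the word used. On each such set $\mathcal A$, (4·14) and (ii) imply (4·8). Also $\pi_n(\theta)\leqslant e^{-\lambda}\pi_n(\Phi\theta)$ there. Lemma 4 and a change of variables give

$$\int_{\mathcal A}f^2\pi_n\leqslant2\int_{\mathcal A}(f\circ\Phi-f)^2\pi_n+2\int_{\mathcal A}(f\circ\Phi)^2\pi_n\leqslant Cn^k\mathcal E(f)+4e^{-\lambda}\|f\|^2 .$$

Since $4N_0e^{-\lambda}=\frac12$, summation yields

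$$\|f\|^2\leqslant2\int_{B_R}f^2\pi_n+Cn^k\mathcal E(f).$$

Subtract a constant from $f$ so that its mean over $B_R$ is zero. The remaining integral is then at most $Cn^k\mathcal E(f)$ by (4·9), which proves (4·13). □

The assumptions of Theorem 3, and hence those of Theorems 1 and 2, hold almost surely in Examples 1 and 2. With $\theta^*$ the true value, the strong law gives $V_n\to V$ in $C^2$, where

$$V(\theta)={\rm constant}-\kappa\,{\rm tr}(\theta^{*\rm T}\theta).$$

This function has a nondegenerate minimum at $\theta^*$. At any other stationary point, $\theta^*=\theta\Lambda$, where $\Lambda$ is symmetric and orthogonal and has an eigenvector $v$ with eigenvalue $-1$.

In Example 1, rotate $\theta v$ towards a vector orthogonal to all the columns. In Example 2, the eigenvalue $-1$ has even multiplicity, and we rotate within its eigenspace. In either case $V$ varies as a positive multiple of the cosine of the angle, which verifies (i). The divergence between two imputation densities is at most $\frac12\sum|(\theta-\theta')x_i|^2$, which verifies (ii). Assumption (iii) was checked in § 2.

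## 5. DISCUSSION

The results also hold for a random scan, in which each I-step is followed by one CD-step chosen uniformly. The operator $P$ is then self-adjoint and nonnegative, with $\langle f,f-Pf\rangle=\mathcal E(f)/S\leqslant\Delta(f)$. Lemma 1 follows, with $m=1$, from the Cauchy–Schwarz inequality, and the other proofs are unchanged.

Nor can the exponent be reduced by other reversible updates on the same constraint sets. Suppose that Conditions 1 and 2 hold at a regular point of finite derived length $k$. By (4·3), every $\pi_n$-reversible chain whose transitions each preserve some $g_s$ has spectral gap $O(n^{-k})$. This includes Metropolis and slice updates within a random scan. The natural remedy is to change $G$. In Example 1, adding a rotation step for each pair of columns makes $G$ space filling and gives a bounded mixing time.

The rank calculation that justifies an ECM algorithm is thus also a test of the corresponding sampler. Like that calculation, the derived length involves neither the data nor the likelihood, and can be found before any simulation is run. At a regular point and under Conditions 1–3, the likelihood and the missing data affect only the constants.

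Theorem 2 shows why such a test is useful. A single run can give stable estimates of variance over a wide range of lengths while missing entire directions. Runs from dispersed starting values, as advocated by Gelman & Rubin (1992), settle around the different means in (4·11) and so can expose the problem.

Several questions remain. We have determined orders of magnitude, and have not shown that $T_n/n^k$ converges or how the constants grow with $d$. At points that are not regular, we have only the upper bound of Theorem 1(a) and the lower bound of Corollary 1. Singular information matrices, and chains started from a single point, are not covered.
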